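# Empirical processes and kernel estimation for nonlinear long-memory time series with regular impulse responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We develop a higher-order limit theory for causal nonlinear time series with long memory and finite moments of all orders. The hypothesis is that the response to one innovation is asymptotic to a random multiple of $k^{d-1}$, $0<d<1/2$, and is Hölder continuous in the lag $k$ with exponent above $d$. Sums of smooth functions of the series then have Hermite or Brownian limits according to their rank, a boundary rank being excluded. When the current innovation is additive and has a smooth density, we obtain a uniform expansion of the empirical process, and the dichotomy and trichotomy for kernel density estimators that are known for linear processes. We verify the hypothesis for monotone, translation-equivariant autoregressions of infinite order whose sensitivities have order $j^{-1-d}$ and a specified form, under an explicit bound on their contrast at remote lags. Examples are threshold models around a long-run average and, within that bound, autoregressions on a weighted M-estimate of the whole past.

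*Keywords:* Long memory; Nonlinear time series; Empirical process; Kernel estimation; Hermite process; Chains with infinite memory; Homogenization

## 1. Introduction

Long memory changes the limit laws of statistics as well as their rates of convergence. For functions of Gaussian sequences this is well understood through the work of Dobrushin and Major [11], Taqqu [22], Breuer and Major [7] and Dehling and Taqqu [10]. A parallel theory for linear processes with independent innovations was built by Surgailis [21], Avram and Taqqu [3], Ho and Hsing [18,19] and Wu [23]. It has a striking consequence for smoothing. Depending on the bandwidth, a kernel density estimator can have two or three different limit laws at the same point; see Csörgő and Mielniczuk [8] and Wu and Mielniczuk [26].

Much less is known when the dynamics are nonlinear. Consider

$$X_t=J(\ldots,\varepsilon_{t-1},\varepsilon_t),\tag{1}$$

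where the $\varepsilon_t$ are independent and identically distributed (iid). Wu, Huang and Huang [25] bounded the error of kernel estimators for such series by predictive dependence measures, with long memory allowed. They pointed out that the dichotomy and trichotomy lay beyond their method, because nonlinear long-memory processes lacked an empirical process theory [25, Section 4.1]. They also proposed autoregressions of infinite order with total weight one as a nonlinear model of strong dependence [25, Section 4.3]. For these they gave upper bounds on the dependence, assuming a stationary solution.

This paper addresses both matters. We first give an empirical process theory that needs no linear or Gaussian representation. Its hypothesis says that a remote innovation moves neighbouring observations by nearly the same amount. We then prove this hypothesis for a class of autoregressions in which every lag may enter nonlinearly. Here the response to an innovation solves a renewal equation whose random weights depend on the solution itself. We show that the fluctuations of these weights average out. The model therefore has the same limit laws as a fractional ARIMA process, with one effective constant in place of the innovation variance.

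Section 2 introduces the dependence condition and gives the limit theorems. Section 3 treats kernel estimators and Section 4 the models. Section 5 compares the results with earlier work, and Section 6 contains the proofs.

We use the following notation. Let $\|\cdot\|_p$ be the $\mathcal L^p$ norm, $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$, $\mathbb E_t=\mathbb E(\cdot|\mathcal F_t)$ and $\mathcal P_t=\mathbb E_t-\mathbb E_{t-1}$. Positive constants $C$ and $c$ may change between occurrences. Throughout, $0<d<1/2$ and

$$\alpha=\tfrac12-d,\qquad q=\max\{r\in\mathbb N:r\alpha<\tfrac12\}.$$

We put $\ell_n=\log n$ if $1/(1-2d)$ is an integer, and $\ell_n=1$ otherwise.

## 2. Empirical processes

### 2.1. Regular impulse responses

We use the coupling of Wu [24]. Let $X_k^*$ be obtained from $X_k$ by replacing $\varepsilon_0$ with an independent copy $\varepsilon_0'$. We call $D_k=X_k-X_k^*$ the impulse response.

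**Condition 1.** *There are a number $\kappa\in(d,1]$ and a random variable $\Delta$ with $\mathbb E_0\Delta\not\equiv0$ such that, for every $p<\infty$, we have $X_0\in\mathcal L^p$,*

$$\|k^{1-d}D_k-\Delta\|_p\to0,\tag{2}$$

$$\|D_k-D_{k-j}\|_p\le C_p\,k^{d-1}(j/k)^\kappa,\qquad 1\le j\le k/2.\tag{3}$$

Since $\mathbb E_0D_k=\mathcal P_0X_k$, the limits $\zeta_t=\lim_k k^{1-d}\mathcal P_tX_{t+k}$ exist in every $\mathcal L^p$, and $\zeta_0=\mathbb E_0\Delta$. They are stationary ergodic martingale differences and play the role of effective innovations. Put $\tau=\|\zeta_0\|_2>0$.

### 2.2. Smooth functionals

Let $\mathcal S$ be the class of $\mathcal C^\infty$ functions whose derivatives of every order grow at most polynomially. For $h\in\mathcal S$ put $c_r(h)=\mathbb Eh^{(r)}(X_0)$. The *rank* of $h$ is the least $r\ge1$ with $c_r(h)\ne0$, and is infinite if there is none.

Define the Appell polynomials by $A_0=1$ and, for $r\ge1$, by $A_r'=A_{r-1}$ and $\mathbb EA_r(X_0)=0$. Let

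$$S_{n,r}=\sum_{t=1}^nA_r(X_t).$$

For a two-sided standard Brownian motion $\mathbb B$ and $1\le r\le q$, the Hermite process of order $r$ is

$$Z_r(u)=\int_{y_1<\cdots<y_r}\left[\int_0^u\prod_{i=1}^r(v-y_i)_+^{d-1}\,\mathrm dv\right]\mathrm d\mathbb B(y_1)\cdots\mathrm d\mathbb B(y_r).\tag{4}$$

Thus $Z_1$ is a fractional Brownian motion, and $Z_2$ is a Rosenblatt process, which is not Gaussian.

**Theorem 1.** *Assume Condition 1. Let $h\in\mathcal S$ and $\mathbb Eh(X_0)=0$.*

(i) *We have $\operatorname{cov}(X_0,X_k)\sim\tau^2B(d,1-2d)k^{2d-1}$, where $B$ is the beta function. Jointly for $1\le r\le q$,*

$$n^{r\alpha-1}S_{\lfloor nu\rfloor,r}\Rightarrow\tau^rZ_r(u)\quad\text{in }D[0,1].\tag{5}$$

(ii) *For every $p<\infty$,*

$$\Big\|\sum_{t=1}^nh(X_t)-\sum_{r=1}^qc_r(h)S_{n,r}\Big\|_p=O(\sqrt n\,\ell_n).\tag{6}$$

*If $h$ has rank $r<1/(1-2d)$, then $n^{r\alpha-1}\sum_{t\le nu}h(X_t)\Rightarrow c_r(h)\tau^rZ_r(u)$.*

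(iii) *If $h$ has rank greater than $1/(1-2d)$, then $n^{-1/2}\sum_{t\le nu}h(X_t)\Rightarrow\sigma_h\mathbb B(u)$ for some $\sigma_h\ge0$.*

For rank exactly $1/(1-2d)$ we prove only the bound (6).

### 2.3. A uniform expansion

**Condition 2.** *The variable $Y_t=X_t-\varepsilon_t$ is $\mathcal F_{t-1}$-measurable. The innovation $\varepsilon_0$ has moments of all orders and a density $f_\varepsilon$ with bounded derivatives of all orders.*

Let $F$ and $f$ be the distribution function and density of $X_0$, and let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$. Define

$$R_n(x)=n[F_n(x)-F(x)]-\sum_{r=1}^q(-1)^rF^{(r)}(x)S_{n,r}.$$

**Theorem 2.** *Under Conditions 1 and 2, $\sup_x\|R_n(x)\|_p=O(\sqrt n\,\ell_n)$ for every $p<\infty$. For every $\eta>0$,*

$$\sup_{x\in\mathbb R}|R_n(x)|=o(n^{1/2+\eta})\quad\text{almost surely}.\tag{7}$$

By (5), $S_{n,r}$ has order $n^{1-r\alpha}$, and $1-q\alpha>1/2$. So (7) gives a uniform reduction principle of every order up to $q$.

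## 3. Kernel density estimation

Let $K$ be a bounded kernel with bounded support and integral one, and put $K_b(x)=K(x/b)/b$. The density estimator is

$$f_n(x)=\frac1n\sum_{t=1}^nK_{b_n}(x-X_t).$$

**Theorem 3.** *Assume Conditions 1 and 2, $nb_n\to\infty$ and $b_n\ell_n^2\to0$. For each $x$,*

$$f_n(x)-\mathbb Ef_n(x)=\frac{N_n}{\sqrt{nb_n}}+\sum_{r=1}^q(-1)^r(K_{b_n}*f^{(r)})(x)\,\frac{S_{n,r}}n,\tag{8}$$

*where, jointly with (5), $N_n$ converges in law to a variable $N\sim N(0,f(x)\int K^2)$ independent of $\mathbb B$.*

**Corollary 1.** *Assume Conditions 1 and 2. Let $K$ be symmetric with $m_2=\int u^2K(u)\,\mathrm du\ne0$, and let $b_n=n^{-\delta}$ with $0<\delta<1$. Write $T_n=f_n(x)-\mathbb Ef_n(x)$.*

(i) *(Dichotomy.) If $f'(x)\ne0$, then*

$$\begin{aligned}\sqrt{nb_n}\,T_n&\Rightarrow N&&\text{for }\delta>2d,\\ n^{\alpha}T_n&\Rightarrow-f'(x)\tau Z_1(1)&&\text{for }\delta<2d.\end{aligned}$$

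(ii) *(Trichotomy.) If $f'(x)=0$, $f''(x)f'''(x)\ne0$ and $d>5/18$, then*

$$\begin{aligned}\sqrt{nb_n}\,T_n&\Rightarrow N&&\text{for }\delta>4d-1,\\ n^{2\alpha}T_n&\Rightarrow f''(x)\tau^2Z_2(1)&&\text{for }\alpha/2<\delta<4d-1,\\ b_n^{-2}n^{\alpha}T_n&\Rightarrow-\tfrac12m_2f'''(x)\tau Z_1(1)&&\text{for }\delta<\alpha/2.\end{aligned}$$

**Proof.** The first term of (8) is $O_{\mathbb P}(n^{(\delta-1)/2})$, and $S_{n,r}/n$ has order $n^{-r\alpha}$. Moreover,

$$(K_b*f')(x)=f'(x)+\tfrac12m_2b^2f'''(x)+o(b^2).$$

In each case the stated term dominates the others. The inequality $d>5/18$ is equivalent to $\alpha/2<4d-1$, and it implies $q\ge2$. □

## 4. Applications

### 4.1. Fractionally integrated nonlinear processes

Let $V_t$ be a centred process of the form (1) with positive long-run variance. Suppose that $\|V_k-V_k^*\|_p=O(k^{-2})$ for all $p$. Let

$$X_t=\sum_{i\ge0}a_iV_{t-i},\qquad\text{where}\quad\sum_{i\ge0}a_iz^i=(1-z)^{-d}.$$

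Then $D_k=\sum_{i=0}^ka_{k-i}(V_i-V_i^*)$. Since $a_k\sim k^{d-1}/\Gamma(d)$, (2) holds with $\Delta=\sum_i(V_i-V_i^*)/\Gamma(d)$. Since $a_k-a_{k-1}=O(k^{d-2})$, we have $\|D_k-D_{k-1}\|_p=O(k^{d-2})$, which gives (3) with $\kappa=1$. Finally, $\Gamma(d)^2\tau^2$ is the long-run variance of $V_t$. So Condition 1 holds.

Condition 2 also holds if, for example, $V_t$ is a centred contracting threshold autoregression whose additive innovation has the required moments and smoothness.

### 4.2. Chains with infinite memory

Consider

$$X_t=G(X_{t-1},X_{t-2},\ldots)+\theta+\varepsilon_t,\tag{9}$$

where $\theta$ is an intercept and $G$ is defined on the sequences with $\sum_jj^{-1-d}|x_j|<\infty$. By a *solution* we mean an integrable process of the form (1) that satisfies (9).

**Condition 3.** *There are measurable sensitivities $g_j\ge0$, with $\sum_{j\ge1}g_j(x)=1$ for every $x$, such that*

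$$G(x)-G(x')=\sum_{j\ge1}(x_j-x_j')\int_0^1g_j(x'+u(x-x'))\,\mathrm du.\tag{10}$$

*There are constants $C_0,\Lambda\ge1$ and $\gamma_0\in(0,1)$, and measurable functions $a$ and $\lambda$, such that*

$$|j^{1+d}g_j(x)-a(x)\lambda(x,x_j)|\le C_0j^{-\gamma_0}.\tag{11}$$

*Here $C_0^{-1}\le a\le C_0$, $1\le\lambda\le\Lambda$, and $y\mapsto\lambda(x,y)$ has total variation at most $C_0$.*

The first part makes $G$ monotone and translation-equivariant: raising the whole past by a constant raises the forecast by that constant. In the second part, $\Lambda$ bounds the contrast between the weights given to different remote values. No continuity of $a$ or $\lambda$ is required. Put

$$\Lambda_d=\left[1-\frac{\sqrt\pi\,\Gamma(1-d)}{\Gamma(1/2-d)}\right]^{-1}>1.$$

Its values at $d=0.1$, $0.25$ and $0.4$ are about $6.84$, $2.49$ and $1.38$.

**Theorem 4.** *Assume Condition 3, and let $\varepsilon_0$ have a bounded density and moments of all orders.*

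(i) *Equation (9) has a solution for at most one $\theta$. Any two solutions differ by a constant.*

(ii) *If $\Lambda<\Lambda_d$, then for some $\theta$ there is a solution, and it satisfies*

$$\|D_k\|_p=O(k^{-\sigma})\quad\text{for some }\sigma\in(\tfrac12,1)\text{ and all }p<\infty.\tag{12}$$

(iii) *For any $\Lambda$, a solution that satisfies (12) satisfies Condition 1.*

Thus, when $\Lambda<\Lambda_d$, Theorem 1 applies to (9). Theorems 2 and 3 apply as well if $f_\varepsilon$ has bounded derivatives of all orders. If $G$ is odd and $\varepsilon_0$ is symmetric, (i) forces $\theta=0$. We do not know whether a solution must exist when $\Lambda\ge\Lambda_d$.

In the examples below, $\omega_j\ge0$, $\sum_j\omega_j=1$ and $j^{1+d}\omega_j=\omega+O(j^{-\gamma_0})$ with $\omega>0$.

**Example 1.** Let $M_t=\sum_j\omega_jX_{t-j}$ and

$$X_t=M_t+\phi_1\max(X_{t-1}-M_t,0)+\phi_2\min(X_{t-1}-M_t,0)+\theta+\varepsilon_t.$$

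This is a threshold autoregression around the long-run average of the series itself. For $j\ge2$ we have $g_j=(1-\phi_i)\omega_j$ in regime $i$, so $\Lambda=1$. The theory therefore applies for all $\phi_1,\phi_2\in[0,1)$ and all $d\in(0,1/2)$.

**Example 2.** Let $G(x)$ be the weighted M-estimate of location defined by

$$\sum_{j\ge1}\omega_j\psi(x_j-G(x))=0.$$

Assume that $\psi$ is continuous and piecewise $\mathcal C^1$, that $1\le\psi'\le\Lambda$, and that $\psi'$ has bounded variation. Differentiation almost everywhere along a segment gives (10) with

$$g_j(x)=\frac{\omega_j\psi'(x_j-G(x))}{\sum_i\omega_i\psi'(x_i-G(x))}.$$

So Condition 3 holds with $\lambda(x,y)=\psi'(y-G(x))$. Every lag now enters nonlinearly. The weighted expectile of level $s\in[1/2,1)$ is a special case, with $\Lambda=s/(1-s)$.

## 5. A comparison with earlier results

Under our conditions, the results of [25] bound $f_n(x)-\mathbb Ef_n(x)$ by $O_{\mathbb P}[(nb_n)^{-1/2}+n^{-\alpha}]$ and give asymptotic normality when $b_nn^{2d}\to0$. This is the first case of Corollary 1(i). Theorem 3 supplies the other regimes, at the price of stronger moment and smoothness assumptions. For linear processes with iid innovations, the counterparts of Theorems 1–3 are known under weaker assumptions [3,18,19,21,23,26].

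For nonlinear dynamics, the results known to us are of first order, with fractional Brownian limits. They include partial sums of fractionally integrated nonlinear processes [27] and of solutions of projective equations [15]. They also include powers and smooth functions of LARCH sequences [14,6], and a related volatility model [12]. Higher-order limits are available for processes specified as polynomial chaoses [4]. Theorems 1 and 2 reach every order below the boundary from conditions on the coupled process alone. They are not designed for LARCH models, in which a remote innovation changes the scale of the observations rather than their level.

For chains with infinite memory, Doukhan and Wintenberger [13] require the Lipschitz constants of $G$ to have sum less than one, and [25] considers sum equal to one. Our class is different. We require the sensitivities to sum to one *at each point*, so their suprema sum to more than one unless $G$ is affine. The linear majorant used in [25] then grows exponentially. Theorem 4 gives existence, uniqueness and the exact decay of the response in this situation.

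Several tools are borrowed. The martingale decomposition in Section 6.3 is that of [25,26], and the passage from multilinear forms to Wiener integrals follows [21]. The two-point maximum arguments in Section 6.5 adapt the method of Ishii and Lions [20]; see [5] for nonlocal equations. The idea that homogenization improves regularity on large scales is due to Avellaneda and Lin [2]; see [1] for random equations in nondivergence form.

## 6. Proofs

We take $p\ge2$ throughout and begin with two standard bounds.

**Lemma 1.** (i) *Let $W_t\in\mathcal L^p$ be centred and of the form (1), with $\|\mathcal P_0W_k\|_p=O(k^{-\sigma})$. Then*

$$\Big\|\sum_{t=1}^nW_t\Big\|_p=\begin{cases}O(n^{3/2-\sigma}),&1/2<\sigma<1,\\ O(\sqrt n\log n),&\sigma=1,\\ O(\sqrt n),&\sigma>1.\end{cases}$$

*In the first case, $O$ may be replaced by $o$ in both hypothesis and conclusion.*

(ii) *For square-summable coefficients $g$,*

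$$\Big\|\sum_{s_1<\cdots<s_r}g(s_1,\ldots,s_r)\zeta_{s_1}\cdots\zeta_{s_r}\Big\|_p\le C\Big(\sum g^2\Big)^{1/2}.$$

**Proof.** Burkholder's inequality gives $\|\sum_s\xi_s\|_p^2\le C\sum_s\|\xi_s\|_p^2$ for martingale differences. Hence the squared norm in (i) is at most

$$C\sum_{s\le n}\Big(\sum_{t=1}^n\|\mathcal P_0W_{t-s}\|_p\Big)^2,$$

and the bounds follow by summation. For (ii), apply the same inequality in the index $s_r$, then Hölder's inequality, and use induction on $r$ with $2p$ in place of $p$. □

### 6.1. Proof of Theorem 1

The next lemma turns a prediction bound for $h'$ into a better one for $h$.

**Lemma 2.** *Let $h\in\mathcal S$ and $0\le a<\kappa$. Suppose that $\|\mathbb E_0h'(X_k)\|_p\le C_p(k+1)^{-a}$ for all $p$ and all $k\ge0$. Then for each $p$ there is a sequence $\eta_m\to0$ such that, for $0\le m<k$,*

$$\big\|\mathcal P_0h(X_k)-\mathbb E_0[D_k\,\mathbb E_mh'(X_k)]\big\|_p\le C(\eta_mk^{d-1-a}+k^{2d-2}).\tag{13}$$

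*In particular,*

$$\|\mathcal P_0h(X_k)\|_p\le C(k^{d-1-a}+k^{2d-2}).\tag{14}$$

**Proof.** We have $\mathcal P_0h(X_k)=\mathbb E_0[h(X_k)-h(X_k^*)]$. By Taylor's formula and (2), this differs from $\mathbb E_0[D_kh'(X_k)]$ by $O(k^{2d-2})$ in $\mathcal L^p$.

For $0\le j\le k-m$ let $D^{(j)}=\mathbb E(D_k|\mathcal F_{k-j},\varepsilon_0')$. Both $D_{k-j}$ and $k^{d-1}m^{1-d}D_m$ are measurable with respect to the conditioning variables. Hence

$$\|D_k-D^{(j)}\|_{2p}\le Ck^{d-1}\min\{(j/k)^\kappa,e_m\},\qquad e_m=\sup_{l\ge m}\|l^{1-d}D_l-\Delta\|_{2p}.$$

For $j>k/2$, the first bound follows from (2) alone. Fix $\kappa'\in(a,\kappa)$ and put $\eta_m=e_m^{1-\kappa'/\kappa}$. The minimum is at most $\eta_m(j/k)^{\kappa'}$.

Let $j_0=0$ and $j_{i+1}=\min(2^i,k-m)$, stopping when $k-m$ is reached. Write

$$D_k=D^{(k-m)}+\sum_i(D^{(j_i)}-D^{(j_{i+1})}).$$

Multiply by $h'(X_k)$ and apply $\mathbb E_0$. The first term gives $\mathbb E_0[D_k\mathbb E_mh'(X_k)]$. In the $i$th term of the sum we may replace $h'(X_k)$ by $\mathbb E_{k-j_i}h'(X_k)$. By Hölder's inequality, these terms contribute at most

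$$C\eta_mk^{d-1}\sum_i(j_{i+1}/k)^{\kappa'}(j_i+1)^{-a}\le C\eta_mk^{d-1-a}.$$

This proves (13). Taking $m=0$ gives (14). □

Let $\mathcal S_r$ consist of the $h\in\mathcal S$ with $c_i(h)=0$ for $0\le i<r$. Put $U_0=1$ and, for $m<t$,

$$U_r(t,m)=\sum_{s_1<\cdots<s_r\le m}\ \prod_{i=1}^r(t-s_i)^{d-1}\zeta_{s_i}.$$

By Lemma 1(ii), $\|U_r(t,m)\|_p\le C(t-m)^{-r\alpha}$.

**Lemma 3.** *Let $0\le r\le q$ and $h\in\mathcal S_r$. Then, for every $p$,*

$$\|\mathbb E_0h(X_k)\|_p\le C(k+1)^{-r\alpha},\qquad\|\mathbb E_0h(X_k)-c_r(h)U_r(k,0)\|_p=o(k^{-r\alpha}).\tag{15}$$

*If $r\ge1$, then also $\|\mathcal P_0h(X_k)\|_p\le C(k+1)^{-1/2-r\alpha}$ and*

$$\|\mathcal P_0h(X_k)-c_r(h)k^{d-1}\zeta_0U_{r-1}(k,-1)\|_p=o(k^{-1/2-r\alpha}).\tag{16}$$

**Proof.** For $r=0$, (15) follows from reverse martingale convergence and the zero–one law.

Suppose that (15) holds for $r-1$, and put $a=(r-1)\alpha$. Then $h'\in\mathcal S_{r-1}$, $a<d<\kappa$ and

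$$d-1-a=-\tfrac12-r\alpha>-1>2d-2.$$

So (14) gives the stated bound on $\mathcal P_0h(X_k)$.

For fixed $m$, the induction hypothesis and Lemma 1(ii) give, in every $\mathcal L^p$,

$$\mathbb E_mh'(X_k)=c_r(h)U_{r-1}(k,m)+o(k^{-a})=c_r(h)U_{r-1}(k,-1)+o(k^{-a}).$$

Substitute this and (2) into (13). Letting $k\to\infty$ and then $m\to\infty$ proves (16).

Finally,

$$\mathbb E_0h(X_k)=\sum_{s\le0}\mathcal P_sh(X_k),\qquad U_r(k,0)=\sum_{s\le0}(k-s)^{d-1}\zeta_sU_{r-1}(k,s-1).$$

Burkholder's inequality now gives (15) for $r$. □

*Part (i).* We have $\operatorname{cov}(X_0,X_k)=\sum_{i\ge0}\mathbb E(\mathcal P_0X_i\,\mathcal P_0X_{i+k})$. By (2), this is asymptotic to $\tau^2\sum_{i\ge1}i^{d-1}(i+k)^{d-1}$, which gives the covariance formula.

Let $h\in\mathcal S_r$ with $1\le r\le q$. By (16) and Lemma 1(i),

$$\Big\|\sum_{t=1}^n[h(X_t)-c_r(h)U_r(t,t-1)]\Big\|_2=o(n^{1-r\alpha}).\tag{17}$$

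Moreover,

$$n^{r\alpha-1}\sum_{1\le t\le nu}U_r(t,t-1)=n^{-r/2}\sum_{s_1<\cdots<s_r}g_n(s)\zeta_{s_1}\cdots\zeta_{s_r},$$

where $g_n(s)=n^{-1}\sum_{1\le t\le nu}\prod_i((t-s_i)/n)_+^{d-1}$.

Let $g$ be the kernel in (4). It is square integrable because $r\alpha<1/2$. The step function $g_n(\lceil ny_1\rceil,\ldots,\lceil ny_r\rceil)$ is at most $2^rg(y)$ and tends to $g(y)$ almost everywhere. It therefore converges in $L^2$.

Approximate $g$ in $L^2$ by a finite linear combination of indicators of boxes contained in $\{y_1<\cdots<y_r\}$. Lemma 1(ii) controls the resulting error in the multilinear form. For such a combination, the form is a polynomial in finitely many normalized block sums of $\zeta_t$. By the martingale central limit theorem [16], these sums converge jointly to the corresponding increments of $\tau\mathbb B$.

Together with (17), this proves finite-dimensional convergence of $n^{r\alpha-1}\sum_{t\le nu}h(X_t)$ to $c_r(h)\tau^rZ_r(u)$, jointly over finitely many pairs $(r,h)$. Tightness follows from stationarity and the bound $\|\sum_{t\le n}h(X_t)\|_2^2\le Cn^{2-2r\alpha}$, whose exponent exceeds one. Taking $h=A_r$ gives (5).

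*Part (ii).* The convergence statement has just been proved. Since $c_i(A_r)=\mathbf 1_{i=r}$, the function $h-\sum_{r=1}^qc_r(h)A_r$ belongs to $\mathcal S_{q+1}$. It is thus enough to prove (6) for $h\in\mathcal S_{q+1}$.

In this case $h'\in\mathcal S_q$, and $q\alpha\ge d$ by the definition of $q$. If $q\alpha>d$, apply (14) with $d<a<\min(\kappa,q\alpha)$. This gives

$$\|\mathcal P_0h(X_k)\|_p=O(k^{-\sigma})\quad\text{for some }\sigma>1.\tag{18}$$

If $q\alpha=d$, which means that $1/(1-2d)=q+1$, take $a=d$ to obtain the bound $O(1/k)$. In both cases Lemma 1(i) gives (6).

These upper bounds use only growth bounds on finitely many derivatives of $h$. So (6) is uniform over any family of functions with common growth bounds.

*Part (iii).* If $q\alpha>d$, we already have (18). If $q\alpha=d$, then $h'\in\mathcal S_{q+1}$. The bound $O(1/k)$ and Burkholder's inequality give $\|\mathbb E_0h'(X_k)\|_p=O(k^{-1/2})$. Applying (14) with $d<a<\min(\kappa,1/2)$ again yields (18).

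It remains to use Hannan's invariance principle [17,9]: a centred square-integrable process $W_t$ of the form (1) with $\sum_k\|\mathcal P_0W_k\|_2<\infty$ satisfies the functional central limit theorem, with variance $\|\sum_k\mathcal P_0W_k\|_2^2$. □

### 6.2. Proof of Theorem 2

The process $Y_t$ has the same impulse response as $X_t$ at lags $k\ge1$, so it satisfies Condition 1. Its Appell polynomials are $\tilde A_r(y)=\mathbb EA_r(y+\varepsilon_0)$. The difference $S_{n,r}-\sum_{t\le n}\tilde A_r(Y_t)$ is a martingale with $\mathcal L^p$ norm $O(\sqrt n)$. Hence (6), applied to $Y_t$, gives

$$\Big\|\sum_{t=1}^n[h(Y_t)-\mathbb Eh(Y_0)]-\sum_{r=1}^q\mathbb Eh^{(r)}(Y_0)\,S_{n,r}\Big\|_p\le C\sqrt n\,\ell_n,\tag{19}$$

uniformly over families of $h$ with common bounds on each derivative.

Take $h(y)=\mathbb P(\varepsilon_0\le x-y)$. Then $\mathbb Eh^{(r)}(Y_0)=(-1)^rF^{(r)}(x)$, and the variables $\mathbf 1_{X_t\le x}-h(Y_t)$ are bounded martingale differences. This proves the moment bound.

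Markov's inequality with large $p$ and the Borel–Cantelli lemma give (7) on the grid $n^{-1}\mathbb Z\cap[-n,n]$. Passing to points between the grid points adds $O(1)$ almost surely, because $F_n$ is monotone, each $F^{(r)}$ is Lipschitz and $S_{n,r}/n\to0$.

On $|x|>n$, the tails of $F$ are smaller than every power of $1/n$. The Landau–Kolmogorov interpolation inequality on a half-line gives the same for $F',\ldots,F^{(q)}$. Since $\max_{t\le n}|X_t|=o(n)$ almost surely, (7) follows. □

### 6.3. Proof of Theorem 3

Write $b=b_n$ and $h_n(y)=(K_b*f_\varepsilon)(x-y)$. The variables

$$\xi_{n,t}=\sqrt{b/n}\,[K_b(x-X_t)-h_n(Y_t)]$$

are martingale differences. Each derivative of $h_n$ is bounded uniformly in $n$, and $\mathbb Eh_n^{(r)}(Y_0)=(-1)^r(K_b*f^{(r)})(x)$. By (19), relation (8) holds with

$$N_n=\sum_{t=1}^n\xi_{n,t}+O_{\mathbb P}(\sqrt b\,\ell_n).$$

We have $|\xi_{n,t}|\le C(nb)^{-1/2}$. Since $f_\varepsilon$ is Lipschitz, the ergodic theorem gives

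$$\sum_{t=1}^n\mathbb E_{t-1}\xi_{n,t}^2=\Big(\int K^2\Big)\frac1n\sum_{t=1}^nf_\varepsilon(x-Y_t)+O(b)\to f(x)\int K^2.$$

Also $\|\xi_{n,t}\|_{3/2}\le Cn^{-1/2}b^{1/6}$, so $n^{-1/2}\sum_t\mathbb E|\xi_{n,t}\zeta_t|\to0$.

The multivariate martingale central limit theorem shows that $N_n$ converges jointly with any finite family of normalized block sums of $\zeta_t$, and is asymptotically independent of them. Section 6.1 approximates the normalized $S_{\lfloor nu\rfloor,r}$ by polynomials in such sums. The joint convergence follows. □

### 6.4. Proof of Theorem 4(i) and (ii)

Call a probability vector $p=(p(j))_{j\ge1}$ *admissible* if it consists of the integrals in (10) for some $x,x'$. By (11), for each such vector there is an $\bar a\in[C_0^{-1},C_0]$ with

$$\bar a-C_0j^{-\gamma_0}\le j^{1+d}p(j)\le\Lambda\bar a+C_0j^{-\gamma_0}.\tag{20}$$

In particular, $p(j)\le Cj^{-1-d}$ for all $j$, and $p(j)\ge cj^{-1-d}$ for $j\ge j_*$, where $j_*$ is a constant.

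*Part (i).* Let $V_t$ be the difference of two solutions with intercepts $\theta$ and $\theta'$. Then

$$V_t=\sum_jp_t(j)V_{t-j}+\theta-\theta'$$

with admissible $p_t$. Fix a realization. Run a walk from $0$ that jumps from $t$ to $t-j$ with probability $p_t(j)$, and write $\mathbf E$ for expectation over the walk.

Stop the walk immediately after its first jump longer than $n$, where $n\ge j_*$. Let $T$ be the number of jumps, $P$ the final position and $S$ the total length of the short jumps. At each step a long jump has probability of order $n^{-d}$. Hence

$$cn^d\le\mathbf ET\le Cn^d,\qquad\mathbf ES\le Cn^{1-d}\,\mathbf ET\le Cn.$$

Let $W_t\ge0$ be integrable and of the form (1). By (20), $\mathbf EW_P$ lies between two constant multiples of

$$\mathbf E\Big[n^d\sum_{j>n}j^{-1-d}W_{-S-j}\Big].$$

By the ergodic theorem and summation by parts, the expression in brackets is $\mathbb EW_0/d+o(1)(1+S/n)$, with $o(1)$ uniform in $S$. Thus, almost surely,

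$$c\,\mathbb EW_0\le\liminf_n\mathbf EW_P\le\limsup_n\mathbf EW_P\le C\,\mathbb EW_0.\tag{21}$$

Optional stopping gives

$$V_0=(\theta-\theta')\mathbf ET+\mathbf EV_P.$$

It is justified because $|V_{-s}|=O(1+s)$ and $S$, $T$ and $V_P$ are $\mathbf E$-integrable. Taking $W=|V|$ in (21) shows that $\theta=\theta'$ and that $V_0$ is essentially bounded. Taking $W=\operatorname{ess\,sup}V_0-V$ then gives $W_0\ge c\,\mathbb EW_0$ almost surely. Since $\operatorname{ess\,inf}W_0=0$, the process $V$ is constant.

*Part (ii).* For $0<\sigma<1$ put $\varphi_\sigma(t)=t^{-\sigma}$ for $t>0$ and $\varphi_\sigma(t)=0$ otherwise. Let

$$\Psi_\sigma(y)=y^{-1-d}[\varphi_\sigma(1-y)-1],\qquad I_\sigma=\int_0^\infty\Psi_\sigma(y)\,\mathrm dy=\frac{\Gamma(-d)\Gamma(1-\sigma)}{\Gamma(1-\sigma-d)}.\tag{22}$$

The formula follows by analytic continuation of the beta integral. The integral $I_\sigma$ is strictly increasing in $\sigma$, and $I_{1-d}=0$.

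The function $\Psi_\sigma$ is positive on $(0,1)$, and it is negative on $[1,\infty)$ with integral $-1/d$ there. By (20), uniformly over admissible $p$,

$$\begin{aligned}t^{\sigma+d}\sum_jp(j)[\varphi_\sigma(t-j)-\varphi_\sigma(t)]&=\frac1t\sum_jj^{1+d}p(j)\Psi_\sigma(j/t)\\&\le\frac{\bar a}d\,[\Lambda(1+dI_\sigma)-1]+o(1).\end{aligned}$$

Now $1+dI_{1/2}=1/\Lambda_d$. Since $\Lambda<\Lambda_d$, we can choose $\sigma>1/2$ and $t_0\ge1$ so that the right side is negative for $t>t_0$. The square-summable sequence $w_t=\min\{1,t_0^\sigma\varphi_\sigma(t)\}$ then satisfies

$$w_1=1,\qquad\sum_jp(j)w_{t-j}\le w_t\quad(t\ge1)\tag{23}$$

for every admissible $p$.

For $Z\in\mathcal L^2(\mathcal F_0)$, let $Z^{[k]}$ be obtained by replacing $\varepsilon_{-k}$ with an independent copy $\varepsilon_{-k}'$. Let $\mathcal K$ be the set of centred $Z$ such that

$$|Z-Z^{[k]}|\le w_{k+1}|\varepsilon_{-k}-\varepsilon_{-k}'|\quad\text{almost surely, for all }k\ge0.$$

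This set is nonempty, closed and convex. It is bounded by the Efron–Stein inequality.

It is also compact. Let $\mathcal A$ be generated by finite partitions of finitely many innovations. Given $\mathcal A$, the innovations remain independent, so the Efron–Stein inequality gives

$$\|Z-\mathbb E(Z|\mathcal A)\|_2^2\le\sum_{k\ge0}w_{k+1}^2\,\mathbb E\operatorname{var}(\varepsilon_{-k}|\mathcal A).$$

The right side does not depend on $Z$ and can be made arbitrarily small. Since $\mathcal L^2(\mathcal A)$ has finite dimension, $\mathcal K$ is totally bounded.

Let $Z_t$ denote the time shifts of $Z$. Map $Z$ to the centred version of $G(Z_{-1},Z_{-2},\ldots)+\varepsilon_0$. By (10) and (20), this map is continuous in $\mathcal L^2$. By (23), it sends $\mathcal K$ into itself. Schauder's theorem provides a fixed point, whose shifts solve (9) for some $\theta$. Membership in $\mathcal K$ gives (12). □

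### 6.5. A renewal equation with rough weights

This subsection is deterministic. Consider the operator

$$Lz(t)=\sum_{j\ge1}\beta_t(j)j^{-1-d}(z_{t-j}-z_t),\qquad t\in\mathbb Z.$$

For constants $C_1,j_*,R\ge1$, $\gamma\in(0,1)$ and $\eta>0$, assume that

$$0\le\beta_t(j)\le C_1,\qquad\beta_t(j)\ge C_1^{-1}\quad(j\ge j_*),\tag{24}$$

$$\Big|\sum_{j=1}^m(\beta_t(j)-1)\Big|\le R\max(t,1)^\eta m^{1-\gamma}\quad(m\ge1).\tag{25}$$

Thus the weights need to be close to one only on average. Constants below may depend on $d$, $\gamma$, $C_1$ and $j_*$, but not on $R$.

The equation $Lz(t)=0$ expresses $z_t$ as an average of earlier values. Induction therefore gives a comparison principle: if $z\ge0$ up to some time and $Lz\le0$ afterwards, then $z\ge0$ everywhere.

**Lemma 4.** *Assume (24) and (25), and let $0<a<d$. Suppose that $z_t=0$ for $t\le0$ and $|Lz(t)|\le1$ for $t\le k$. Then*

$$|z_t-z_s|\le C_a(Rk^\eta)^{1/\gamma}k^{d-a}|t-s|^a,\qquad s,t\le k.$$

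**Proof.** Let $\varrho(r)=(r/N)^{a_0}+(r/N)^a$, where $a_0\in(0,a/2]$ and $N\ge1$ will be chosen. Let $H$ be the maximum of $(z_t-z_s)/\varrho(|t-s|)$ over distinct $s,t\le k$. It is attained at a pair $s,t\in[0,k]$, which we now fix. Put

$$r=|t-s|,\qquad\Xi=H\varrho(r)r^{-d}.$$

We claim that, for a suitable $N=C(Rk^\eta)^{1/\gamma}$,

$$Lz(t)-Lz(s)\le-c\,\Xi.\tag{26}$$

This implies $\Xi\le C$ and hence $H\le CN^ak^{d-a}$. Since $\varrho(j)\le2j^a$ for $j\ge1$, the lemma follows.

With $e(j)=H[\varrho(r+j)-\varrho(r)]$, maximality gives

$$z_{t-j}-z_t\le e(j),\qquad z_s-z_{s-j}\le e(j).\tag{27}$$

We distinguish two cases, using a small constant $\delta$.

*Case 1: $r\le\delta N$.* Convexity in the exponent gives $x^{a_0}-1\le(a_0/a)(x^a-1)$ for $x\ge1$. Consequently,

$$\sum_jj^{-1-d}e(j)\le C(a_0+\delta^{a/2})\Xi,$$

with $C$ independent of $a_0$ and $\delta$.

Consider the two inequalities (27) at a common point $u=t-j=s-j'$, using $j$ in the first and $j'$ in the second. Their slacks add up to

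$$e(j)+e(j')+z_t-z_s\ge H\varrho(r).$$

By (24), the smaller of the two weights of $u$, summed over $u\le\min(s,t)-j_*r$, is at least $cr^{-d}$. Therefore

$$Lz(t)-Lz(s)\le[C(a_0+\delta^{a/2})-c]\,\Xi.$$

Fixing $a_0$ and $\delta$ small proves (26) in this case.

*Case 2: $r>\delta N$.* Let $0<\vartheta\le1/8$. We have $e(j)\le H\varrho(r)[(1+j/r)^a-1]$. By (27), the indices outside $(\vartheta r,r/\vartheta]$ contribute at most $C(\vartheta^{1-d}+\vartheta^{d-a})\Xi$ to the left side of (26).

On the remaining indices, first replace $\beta_t$ and $\beta_s$ by one. The contribution becomes

$$\sum_{\vartheta r<j\le r/\vartheta}j^{-1-d}[z_{t-j}-z_{s-j}-H\varrho(r)].\tag{28}$$

Every term is nonpositive. For $4r<j\le8r$, the four differences in each residue class modulo $r$ telescope to at most $H\varrho(4r)\le2H\varrho(r)$. So (28) is at most

$$-2r(8r)^{-1-d}H\varrho(r)\le-\Xi/12.$$

To bound the error of the replacement, let $0<\xi<1$. Split the index range into at most $C_\vartheta/\xi$ intervals of diameter at most $\xi r$. The function $j^{-1-d}(z_{t-j}-z_t)$ is bounded by $C_\vartheta\Xi/r$, and on each interval it oscillates by at most $C_\vartheta\xi^{a_0}\Xi/r$. The same holds with $s$ in place of $t$. By (24) and (25), the error is at most

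$$C_\vartheta\,[\xi^{a_0}+\xi^{-1}Rk^\eta(\delta N)^{-\gamma}]\,\Xi.$$

Choose $\vartheta$ small, then $\xi$ small, and finally $N=C(Rk^\eta)^{1/\gamma}$ with $C$ large. This proves (26). □

**Proposition 1.** *There are $\mu\in(0,d/2]$, $\eta>0$ and $C$, depending only on $d,\gamma,C_1,j_*$, with the following property. Assume (24) and (25). Let $v_t=0$ for $t\le0$, $v_1=1$ and $Lv(t)=0$ for $t\ge2$. Put $M=CR^C$. Then there is a $\rho\in(0,M]$ such that*

$$|k^{1-d}v_k-\rho|\le Mk^{-\mu},\tag{29}$$

$$|v_k-v_{k-j}|\le Mk^{d-1}(j/k)^{d+\mu/2},\qquad1\le j\le k/2.\tag{30}$$

**Proof.** We assume $\eta\le\gamma/2$ and fix its value in Step 3. The letter $M$ stands for quantities of the form $CR^C$.

*Step 1: the order of $v$.* As in Section 6.4,

$$L\varphi_\sigma(t)=t^{-\sigma-d}\cdot\frac1t\sum_j\beta_t(j)\Psi_\sigma(j/t).$$

Let $1-d\le\sigma\le1-d/2$ and $0<\vartheta\le1/4$. The regions $y<\vartheta$, $1-\vartheta<y<1$ and $y>1/\vartheta$ contribute at most $C\vartheta^{d/2}$, both to the normalized sum and to $I_\sigma$.

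After these regions are removed, $\Psi_\sigma$ has total variation at most $C\vartheta^{-2}$. By (25), the distribution function of the measure with masses $\beta_t(j)/t$ at the points $j/t$ is within $2R\vartheta^{-1}t^{-\gamma/2}$ of the identity on $[0,1/\vartheta]$. Integrate by parts and take $\vartheta=t^{-\gamma/8}/4$. This gives

$$L\varphi_\sigma(t)=t^{-\sigma-d}[I_\sigma+O(Rt^{-2\nu})],\qquad\nu=d\gamma/32.\tag{31}$$

Put $w^\pm=\varphi_{1-d}\mp\frac12\varphi_{1-d+\nu}$. Since $I_{1-d}=0<I_{1-d+\nu}$,

$$Lw^+(t)\le-ct^{-1-\nu},\qquad Lw^-(t)\ge ct^{-1-\nu}\qquad(t\ge CR^{1/\nu}).$$

As $0\le v\le1$, comparison with a multiple of $w^+$ yields $v_t\le Mt^{d-1}$.

By (24), $v_t>0$ for $t>j_*$. Setting $w^-$ equal to zero on $[1,j_*]$ changes $Lw^-(t)$ by $O(t^{-1-d})$, so it remains positive for large $t$. Comparison with a small multiple of this modified function gives $\liminf_t t^{1-d}v_t>0$.

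*Step 2: convergence.* Put $y_t=t^{1-d}v_t$ and, for $1\le u<t$,

$$\pi_t(u)=t\,\beta_t(t-u)(t-u)^{-1-d}u^{d-1}.$$

The equation $Lv=0$ and (31) give, for $t\ge2$,

$$\tilde Ly(t):=\sum_{1\le u<t}\pi_t(u)(y_u-y_t)=-ty_tL\varphi_{1-d}(t),\qquad|\tilde Ly(t)|\le Mt^{-\nu}.\tag{32}$$

Let $0<\mu\le\nu$. For fixed $n$, let

$$H=\max_{1\le s<t\le n}\frac{|y_t-y_s|}{2s^{-\mu}-t^{-\mu}}.$$

We show that $H\le M$ for a suitable $\mu$, uniformly in $n$. Together with Step 1, this proves (29).

Fix a maximizing pair. We may assume $s>8j_*$, since otherwise the bound follows from $|y|\le M$. Replacing $y$ by $-y$ if necessary, we may also assume $y_t\ge y_s$. Put $e(u)=2H(u^{-\mu}-s^{-\mu})$. Maximality gives

$$y_u-y_t\le e(u),\quad y_s-y_u\le e(u)\qquad(1\le u\le s),\tag{33}$$

$$y_u-y_t\le H(t^{-\mu}-u^{-\mu})\le0\qquad(s<u<t).\tag{34}$$

For $u<s\le t'$ we have $t'-u\ge(t'/s)(s-u)$ and $(s/u)^\mu-1\le(2\mu/d)[(s/u)^{d/2}-1]$. The function $(1-x)^{-1-d}x^{d-1}(x^{-d/2}-1)$ is integrable on $(0,1)$. It follows that

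$$\sum_{u<s}\pi_{t'}(u)e(u)\le C\mu Hs^{-\mu}(s/t')^d,\tag{35}$$

with $C$ independent of $\mu$.

Suppose first that $t\ge As$, where $A\ge4$. By (34), the indices $t/4<u\le t/2$ contribute at most $-c\mu Ht^{-\mu}$ to $\tilde Ly(t)$. With (33) and (35), this gives

$$\tilde Ly(t)\le\mu Ht^{-\mu}(CA^{-d/2}-c).$$

Fix $A$, independently of $\mu$, so that the bracket is negative. Then (32) gives $H\le M/\mu$.

Suppose next that $t<As$. The slacks of the two inequalities (33) add up to at least $y_t-y_s\ge Hs^{-\mu}$. By (24),

$$\sum_{u\le s/2}\min\{\pi_t(u),\pi_s(u)\}\ge cA^{-d}.$$

Hence (34) and (35) give

$$\tilde Ly(t)-\tilde Ly(s)\le Hs^{-\mu}(C\mu-cA^{-d}).$$

Fix $\mu$ so small that the bracket is negative. Again (32) gives $H\le M$.

*Step 3: regularity.* Let $\tilde v=v-\rho\varphi_{1-d}$. By (29) and (31),

$$|\tilde v_t|\le Mt^{d-1-\mu}\quad(t\ge1),\qquad|L\tilde v(t)|\le Mt^{-1-\mu}\quad(t\ge2).$$

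We may assume $k\ge8$. Let $\chi$ vanish on $(-\infty,1/4]$, equal one on $[1/2,\infty)$ and be linear in between. Put $z_t=\chi(t/k)\tilde v_t$. Then $Lz(t)=0$ for $t\le k/4$. For $k/4<t\le k$,

$$|Lz(t)|\le|L\tilde v(t)|+\frac Ck\sum_{j<t}j^{-d}|\tilde v_{t-j}|\le Mk^{-1-\mu}.$$

Apply Lemma 4 with $a=d-\mu/4$ and $\eta=\gamma\mu/4$. For $j\le k/2$ it gives

$$|\tilde v_k-\tilde v_{k-j}|\le Mk^{-1-\mu/2}j^d.$$

Also $\rho|\varphi_{1-d}(k)-\varphi_{1-d}(k-j)|\le Mk^{d-2}j$. Both bounds are at most the right side of (30). □

### 6.6. Proof of Theorem 4(iii)

By (9) and (10), $D_t=0$ for $t<0$, $D_0=\varepsilon_0-\varepsilon_0'$ and

$$D_t=\sum_jp_t(j)D_{t-j},\qquad t\ge1.\tag{36}$$

Here $p_t(j)=\int_0^1g_j(x^{t,u})\,\mathrm du$, where $x_j^{t,u}=X_{t-j}^*+uD_{t-j}$. For $t\ge1$ define

$$\hat a_t=\int_0^1a(x^{t,u})\int\lambda(x^{t,u},y)\,F(\mathrm dy)\,\mathrm du,\qquad\beta_{t+1}(j)=\frac{j^{1+d}p_t(j)}{\hat a_t}.$$

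Put $\beta_t\equiv1$ for $t\le1$. Then (24) holds with nonrandom constants. By (36), $D_k=D_0v_{k+1}$, where $v$ is the sequence in Proposition 1. It remains to verify (25) with a random $R$ that has moments of all orders.

Let

$$Q_{t,m}=\sup_y\Big|\sum_{j=1}^m[\mathbf 1_{X_{t-j}\le y}-F(y)]\Big|,$$

and define $Q_{t,m}^*$ from $X^*$ in the same way. The two variables have the same law.

The function $F$ is Lipschitz because $\varepsilon_0$ has a bounded density. For $0<\xi\le1$ there is therefore a family of $O(1/\xi)$ functions, each with Lipschitz constant at most $1/\xi$, such that every indicator of a half-line lies between two of them whose means differ by $O(\xi)$. For each such function $h$, (12) gives $\|\mathcal P_0h(X_k)\|_p\le C\xi^{-1}(k+1)^{-\sigma}$. By Lemma 1(i),

$$\|Q_{t,m}\|_p\le C(\xi m+\xi^{-2}m^{3/2-\sigma})\le Cm^{1-\gamma_1},\tag{37}$$

where $\gamma_1=(2\sigma-1)/6$ and we have taken $\xi=m^{-\gamma_1}$.

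Since $v\ge0$, the $D_s$ are all nonnegative or all nonpositive. Hence the empirical distribution function of $x_1^{t,u},\ldots,x_m^{t,u}$ lies between those obtained for $u=0$ and $u=1$. Using (11) and the bounded variation of $\lambda(x,\cdot)$, we obtain

$$\Big|\sum_{j=1}^m(\beta_{t+1}(j)-1)\Big|\le C(m^{1-\gamma_0}+Q_{t,m}+Q_{t,m}^*).\tag{38}$$

Put $\gamma=\min(\gamma_0,\gamma_1)/2$ and take $\eta$ from Proposition 1. Let $R\ge1$ be the least number for which (25) holds. By (37) and (38), for all large $p$,

$$\mathbb ER^p\le1+C\sum_{t,m\ge1}t^{-\eta p}m^{-\gamma p}<\infty.$$

Proposition 1 now gives (2) with $\Delta=\rho D_0$, and (3) with $\kappa=d+\mu/2$. By (12) and Burkholder's inequality, $X_0$ has moments of all orders.

Finally, exchanging $\varepsilon_0$ and $\varepsilon_0'$ changes the sign of $D_k$. Hence $\mathbb E(D_k\varepsilon_0)=\frac12\mathbb E(D_kD_0)$. Multiplying by $k^{1-d}$ and passing to the limit gives

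$$\mathbb E(\varepsilon_0\,\mathbb E_0\Delta)=\tfrac12\mathbb E(\rho D_0^2)>0.$$

Thus $\mathbb E_0\Delta\not\equiv0$, and Condition 1 holds. □
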